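# Counting the Moment Restrictions of Logit Network Formation Models with Nontransferable Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the fixed-effect-free moment restrictions of the logit network formation model with nontransferable utility. The count holds under an explicit regularity condition, which is satisfied almost surely by continuous distance covariates with a nonzero coefficient. A network on $N\ge5$ nodes then has exactly
$$2^{\binom N2}-H_N(N/2)+2^{N-1}-N+8\tbinom N4$$
linearly independent restrictions, where $H_N$ is the Hermite polynomial. Five nodes carry 150, of which the pentads of Chen and Wu (2026) generate at most 80. Under the same condition, six nodes are necessary and sufficient for a moment function that is nonzero on a network of disjoint links. We build an estimating equation from such functions. In sparse designs with bounded covariates, bounded dispersion of the fixed effects and a rank condition, it has a locally unique root. That root is asymptotically normal at the square root of the expected number of links whenever this number diverges. The density threshold for exact differencing thus falls from $N^{-5/4}$ to $N^{-2}$.

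## 1 Introduction

Many relationships exist only if both parties want them, and neither party can pay the other to agree. Models with nontransferable utility (NTU) describe such links. People also differ in their unobserved willingness to link, which is usually represented by a fixed effect for each node. These effects are hard to estimate when most people have few links. It is therefore useful to know which functions of the data have mean zero whatever the fixed effects may be.

With transferable utility (TU) and logistic errors, the answer follows from sufficiency of the degree sequence (Graham, 2017; Bonhomme and Dano, 2024). That argument is unavailable under NTU. Chen and Wu (2026) found a moment function for the NTU model on five nodes and seven dyads, the *pentad*, and proved for a broad class of covariates that no smaller one exists. Every term of the pentad needs four links among its five nodes. Their limit theory accordingly requires $N^5\rho_N^4\to\infty$, where $\rho_N$ measures link density.

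We ask what lies beyond the smallest restriction. How many restrictions does the model have? Is $N^{-5/4}$ a limit of exact differencing, or only of the pentad?

To answer these questions, we enlarge the model. Observed links reveal only mutual proposals. We add all patterns of proposals in which each person makes as many as they receive. When no person has the same covariate index toward two partners, the probabilities of these patterns span a space with a basis indexed by oriented pseudoforests. This bounds the number of restrictions on every graph (Theorem 3.1). We then determine how much of the enlarged space the observed links recover. The result is the exact count for the complete network, which holds if and only if a $10\times10$ determinant is nonzero on every set of five nodes (Theorem 3.2).

The same argument describes which combinations of perfect matchings can be completed to a moment function (Theorem 3.3). Under the regularity condition, none can on five nodes or in a two-sided network, while an eight-dimensional family can on six nodes. We call the resulting functions *hexad* moments. In sparse designs with bounded covariates, bounded dispersion of the fixed effects and a rank condition, they give a locally defined estimator that is asymptotically normal at rate $(N^2\rho_N)^{1/2}$ whenever $N^2\rho_N\to\infty$ (Theorem 4.1). None of the proofs uses computer algebra.

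*Related Literature.* The paper closest to ours is Chen and Wu (2026). We use their model, their reduction of moment restrictions to linear relations among functions of the fixed effects, and their separation condition. They compute the dimension of the moment space for graphs with at most six dyads, for graphs with five nodes and seven dyads, and for pseudoforests. Gao, Li and Xu (2023) and Li, Shi and Zheng (2026) estimate NTU models in dense networks by other methods.

Our work belongs to the literature on functional differencing (Bonhomme, 2012). For the dynamic panel logit model, Honoré and Weidner (2025) conjectured the number of restrictions, and Kruiniger (2020) and Dobronyi, Gu and Kim (2021) established it. Dano (2023) constructs panel restrictions by partial fractions, a tool we also use. Dano, Honoré and Weidner (2025) obtain existence results from dimension counts.

On the combinatorial side, Stanley (1991) counts degree sequences through graphs with at most one cycle in each component, which settles the TU analogue of our first question. The weighted count of pseudoforests that appears here was studied, for unrelated reasons, by Bencs and Csikvári (2022).

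Section 2 sets up the model. Section 3 states the algebraic results and defines the estimator, Section 4 gives its limit distribution, and Section 5 concludes. Appendix A fixes notation, and the other appendices give the proofs.

## 2 Network Formation Model

Node $u\in\{1,\dots,N\}$ has covariates $X_u\in\mathbb R^d$ and a fixed effect $\Gamma_u\in\mathbb R$. The dyadic covariates $X_{uv}=w(X_u,X_v)\in\mathbb R^d$ need not be symmetric. The researcher observes the covariates and the undirected links $L_{uv}\in\{0,1\}$.

**Assumption 2.1** (Mutual Consent). *Given all covariates and fixed effects, links are independent across dyads and*
$$\mathbb P(L_{uv}=1\mid \mathbf X,\boldsymbol\Gamma)=F(\Gamma_u+X_{uv}^\top\beta_0)\,F(\Gamma_v+X_{vu}^\top\beta_0),$$
*where $F$ is the standard logistic distribution function.*

We maintain this assumption throughout. Put
$$\alpha_u=e^{-\Gamma_u},\qquad t_{uv}=-\exp(X_{uv}^\top\beta_0),\qquad p_{uv}=\frac1{\alpha_u-t_{uv}},\qquad x_{uv}=p_{uv}p_{vu}.$$
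We call the $t_{uv}$ *weights*. The probability that $u$ proposes to $v$ is $-t_{uv}p_{uv}$. The rescaled link $\widetilde L_{uv}=L_{uv}/(t_{uv}t_{vu})$ therefore has conditional mean $x_{uv}$.

For a set $H$ of dyads, write $\widetilde L^H$ and $x^H$ for the products over $H$. Every function of the links of a graph $G=(V,E)$ has a unique expansion $\psi=\sum_{H\subseteq E}c_H\widetilde L^H$. It is a *moment function* if its mean is zero for all $\boldsymbol\Gamma$, that is, if
$$\sum_{H\subseteq E}c_H\,x^H\equiv0.\tag{2.1}$$
The coefficients may depend on the weights. For given weights, let $\mathcal M(G)$ be the vector space of moment functions. When $(X_u,\Gamma_u)$ is i.i.d. with a density, (2.1) is equivalent to the usual conditional moment restriction (Chen and Wu, 2026, Lemma D.2).

**Definition 2.1.** *The weights are* separated *if $t_{uv}\ne t_{uw}$ whenever $v\ne w$. They are* regular *if they are separated and, on every set of five nodes, the ten equations*
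$$b_ut_{uv}+b_vt_{vu}=c_u+c_v\qquad(u\neq v)\tag{2.2}$$
*in the ten unknowns $(b_u,c_u)$ have only the zero solution.*

For small link probabilities, the log link probability is approximately
$$\Gamma_u+\Gamma_v+(X_{uv}+X_{vu})^\top\beta_0+e^{\Gamma_u}t_{uv}+e^{\Gamma_v}t_{vu}.$$
Regularity says that the last two terms, which distinguish NTU from TU, cannot be absorbed by additive node effects. It holds for the usual measures of homophily.

**Proposition 2.1.** *Let the $X_u$ be i.i.d. with a density. Suppose the $r$th coordinate of $w(x,y)$ equals $f_{r,+}(y_r-x_r)$ if $x_r\le y_r$ and $f_{r,-}(x_r-y_r)$ otherwise. Here $f_{r,\pm}$ are real analytic on a neighborhood of $[0,\infty)$ and agree at zero. If, for some $r$, $\beta_{0r}\ne0$ and $f_{r,+}=f_{r,-}$ is nonconstant, then the weights are regular almost surely.*

This covers absolute and squared distances, and both simulation designs of Chen and Wu (2026). Regularity fails in the pure partner-effect model $w(x,y)=y$, where $b_u\equiv1$ gives a solution of (2.2).

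## 3 Moment Restrictions and Estimation

### 3.1 Counting via Pseudoforests

A *pseudoforest* is a set of dyads in which every connected component has at most one cycle. Let $\pi(G)$ be the number of pseudoforests $F\subseteq E$, including the empty one. Let $\chi(G)=\sum_F2^{c(F)}$, where $c(F)$ is the number of cycles of $F$. Thus $\chi(G)$ counts pseudoforests together with a direction on each cycle.

**Theorem 3.1** (Bounds on Any Graph). *For every graph $G=(V,E)$ with separated weights,*
$$2^{|E|}-\chi(G)\ \le\ \dim\mathcal M(G)\ \le\ 2^{|E|}-\pi(G).$$

The lower bound is explicit. Bencs and Csikvári (2022, Corollary 2.7 with $z=1$) show that
$$\chi(G)=\sum_{M}(-2)^{|M|}\prod_{u\notin V(M)}(1+\deg u),$$
where $M$ ranges over the matchings of $G$. For the complete graph $K_N$ this gives
$$\chi(K_N)=\sum_{0\le k\le N/2}(-1)^k\frac{N!}{k!\,(N-2k)!}\,N^{N-2k}=H_N(N/2),$$
with $H_N$ the physicists' Hermite polynomial. Our main result replaces the bounds by an equality.

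**Theorem 3.2** (Number of Moment Restrictions). *Let $N\ge5$ and let the weights be separated. Then*
$$\dim\mathcal M(K_N)\ \ge\ 2^{\binom N2}-H_N(N/2)+2^{N-1}-N+8\binom N4,$$
*with equality if and only if the weights are regular.*

The last three terms measure what the observed links fail to recover from the enlarged space of proposal patterns. One dimension is lost on each node set of odd size at least three, and eight are lost on each set of size four. With regular weights nothing else is lost.

The formula gives 150 restrictions on five nodes and 18,778 on six. Five nodes contain ten pentads, and each can be multiplied by any function of its three unused dyads. Pentads therefore generate at most $10\cdot2^3=80$ of the 150.

### 3.2 Differencing via Hexads

In a very sparse network almost every link is isolated. A moment function is useful there only if it has a term $\widetilde L^M$ in which $M$ is a matching. Write $M(u)$ for the partner of $u$ in $M$.

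**Theorem 3.3** (Moments Led by Matchings). *Let $N\ge6$ and let the weights be regular.*

*(a) Let $S$ be a node set of even size at least six. Numbers $c_M$, indexed by the perfect matchings of $S$, are the corresponding coefficients of a moment function on $S$ if and only if*
$$\sum_Mc_M=0\qquad\text{and}\qquad\sum_Mc_M\,t_{uM(u)}=0\quad\text{for all }u\in S.\tag{3.1}$$
*These $|S|+1$ equations are linearly independent. The moment function can be chosen so that each of its terms involves every node of $S$.*

*(b) If $G$ has at most five nodes or is bipartite, then every element of $\mathcal M(G)$ has $c_M=0$ for every matching $M$.*

Six nodes have 15 perfect matchings, so (3.1) leaves an eight-dimensional family. The first equation in (3.1) removes the fixed effects from the TU approximation, and the others remove the first NTU correction. The content of part (a) is that all higher corrections can then be cancelled exactly by terms with more links.

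### 3.3 Hexad Estimator

Fix a set $S$ of six nodes and a value $\beta$, and evaluate $t_{uv}$ and $\widetilde L_{uv}$ at $\beta$. Let $\mathbf R$ be the $15\times7$ matrix with rows $(1,(t_{uM(u)})_{u\in S})$. Let $\mathbf Q$ be the $15\times d$ matrix with rows $\mathbf Q_M=\sum_{u\in S}X_{uM(u)}^\top$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\mathbf R$.

Choose a cutoff $g\ge0$. This is a smooth function of the weights on $S$, invariant under relabeling, whose support is a compact set of regular weights. Define
$$\Psi_S(\beta)=\sum_{H}c_H(\beta)\,\widetilde L^H\in\mathbb R^d,$$
where $H$ ranges over the graphs that involve exactly the nodes of $S$. For a perfect matching $M$, $c_M^\top$ is row $M$ of $g\,\Pi\mathbf Q$. The other coefficients are the minimum-norm solution of (2.1), which exists by Theorem 3.3(a). Set $\Psi_S=0$ where $g=0$.

By construction, $\mathbb E[\Psi_S(\beta_0)\mid\mathbf X,\boldsymbol\Gamma]=0$ at every network density. The hexad estimator solves
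$$h_N(\beta):=\binom N6^{-1}\sum_{|S|=6}\Psi_S(\beta)=0 .$$

## 4 Asymptotic Analysis

**Assumption 4.1** (Sparse Design). *The fixed effects are $\Gamma_u=\gamma_N+\eta_u$ with $\gamma_N\to-\infty$. The pairs $(X_u,\eta_u)$ are i.i.d. from a fixed distribution, and $\eta_u$ and $X_{uv}$ are bounded.*

The link density is then of order $\rho_N:=e^{2\gamma_N}$. The dependence between $X_u$ and $\eta_u$ is unrestricted. With $S=\{1,\dots,6\}$ and $\beta=\beta_0$, define
$$J=\mathbb E\big[e^{\eta_1+\dots+\eta_6}\,g\,\mathbf Q^\top\Pi\mathbf Q\big],\qquad 
\kappa_{12}=\mathbb E\Big[e^{\eta_3+\dots+\eta_6}\sum_{M\ni 12}c_M\ \Big|\ X_1,X_2\Big],$$
$$\Sigma=225\,\mathbb E\Big[\frac{e^{\eta_1+\eta_2}}{t_{12}t_{21}}\,\kappa_{12}\kappa_{12}^\top\Big].$$

**Assumption 4.2** (Rank). *The matrix $J$ is positive definite.*

**Proposition 4.1.** *Suppose Assumption 4.1 holds, $w(x,y)=(|x_r-y_r|)_{r\le d}$, $\beta_0\ne0$, and $X_u$ has a density that is positive on some ball. Then Assumption 4.2 holds for every cutoff $g$ that is positive on a sufficiently large compact set of regular weights.*

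**Theorem 4.1** (Asymptotic Normality). *Suppose Assumptions 4.1 and 4.2 hold and $n_N:=\binom N2\rho_N\to\infty$. There is a fixed ball around $\beta_0$ in which, with probability approaching one, $h_N$ has a unique zero $\widehat\beta$. Moreover, $\Sigma$ is positive definite and*
$$\sqrt{n_N}\,(\widehat\beta-\beta_0)\xrightarrow{D}N(0,J^{-1}\Sigma J^{-1}).$$

This rate cannot be improved, because the Kullback–Leibler divergence between the laws at $\beta_0$ and a nearby $\beta$ is $O(n_N\|\beta-\beta_0\|^2)$. When $N\rho_N\to0$, the pentad rate is $(N^5\rho_N^4)^{1/2}$, which is slower by the factor $(N\rho_N)^{3/2}$. The pentad also has three sparse regimes with different leading projections, whereas here the one-dyad projection always leads.

Six nodes are needed for this result. If $N^3\rho_N^2\to0$, then with probability approaching one no node has two links. With regular weights, Theorem 3.3(b) then shows that every five-node moment function, and every moment function on a bipartite graph, equals zero on the observed network.

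## 5 Conclusion

With regular weights, the number of moment restrictions in the logit NTU model has a closed form, and pentads account for only part of it even on five nodes. Some of the additional restrictions remain informative when the network consists of disjoint links.

Our statistical result is narrower than that of Chen and Wu (2026) in three respects. It treats only sparse designs, it bounds the dispersion of the fixed effects, and it concerns a local root. In addition, the hexad coefficients are defined by a finite linear system. We do not give a closed form for them, a fast algorithm, or a variance estimator. The exact count on incomplete graphs also remains open.

# Appendices

## A Graph Notation and Terminology

We identify a graph $H$ with its set of dyads and with the indicator vector of that set. It *covers* $S$ if the nodes of its dyads are exactly those of $S$.

A digraph $D$ on $G$ is a set of arcs $(u,v)$ with $uv\in E$. Both directions of a dyad may be present. It is *balanced* if every node has equal in- and out-degree. Write $p^D=\prod_{(u,v)\in D}p_{uv}$, and write $\lambda_P$ for $p^P$ when $P$ is a directed path or cycle. We call $x^H$ a *link monomial*. It equals $p^D$ when $D$ contains both directions of each dyad of $H$. Define
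$$\mathcal X_S=\operatorname{span}\{x^H:H\text{ covers }S\}\ \subseteq\ \mathcal Y_S=\operatorname{span}\{p^D:D\text{ is balanced and covers }S\}.$$

Assume separation. By partial fractions, a product of distinct $p_{uv}$ with the same first index is a linear combination of those same $p_{uv}$, with all coefficients nonzero. Also, the constant $1$ and the $p_{uv}$ are linearly independent functions of $\alpha_u$. Hence each $f\in\mathcal Y_S$ has a unique expansion
$$f=\sum_\sigma f_\sigma\prod_{u\in S}p_{u\sigma(u)}$$
over maps $\sigma:S\to S$ with $u\sigma(u)\in E$. Furthermore,
$$(p^D)_\sigma\ne0\iff(u,\sigma(u))\in D\ \text{ for all }u\in S.\tag{A.1}$$
The sum of the spaces $\mathcal Y_S$ is direct, so
$$\dim\mathcal M(G)=2^{|E|}-\sum_{S\subseteq V}\dim\mathcal X_S.\tag{A.2}$$

## B Pseudoforests and Regularity

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *With separated weights, $\mathcal Y_S$ has a basis indexed by the oriented pseudoforests covering $S$. The basis element $p^{D(F)}$ uses each cycle of $F$ in its given direction and every other dyad of $F$ in both directions.*

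*Proof.* The dyads $u\sigma(u)$ of a map $\sigma$ form a pseudoforest covering $S$. In a component with a cycle, $\sigma$ orients the cycle and all other arcs point toward it. In a tree component, one *marked* dyad is used in both directions and all other arcs point toward it. Maps $\sigma$ therefore correspond to oriented pseudoforests with one mark in each tree.

Choose one such map $\sigma_F$ for each oriented pseudoforest $F$. By (A.1), $(p^{D(F')})_{\sigma_F}$ is nonzero when $F'=F$. Otherwise it is zero unless $F'$ strictly contains $F$. So the functions $p^{D(F)}$ are linearly independent.

It remains to show that $f\in\mathcal Y_S$ is zero if $f_{\sigma_F}=0$ for all $F$. We prove $f_\sigma=0$ by downward induction on the number of dyads in the pseudoforest $F$ of $\sigma$. Suppose a tree of $F$ has marked dyad $vw$, and let $v_1,\dots,v_k$ be the neighbors of $w$ in $F$. All of them point to $w$. Let $q(\alpha_w)$ be the coefficient of $\prod_{u\ne w}p_{u\sigma(u)}$ in $f$.

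A balanced digraph that contributes to $q$ has at least $k$ arcs into $w$, and hence at least $k$ arcs out of $w$. Thus $q=O(\alpha_w^{-k})$ at infinity. Redirecting $w$ to a node other than $v_1,\dots,v_k$ adds a dyad to $F$. By induction, $q$ therefore has poles only at $t_{wv_1},\dots,t_{wv_k}$. It follows that $q$ is a constant multiple of $\prod_ip_{wv_i}$.

The $k$ coefficients of $f$ obtained by marking $wv_1,\dots,wv_k$ are thus all zero or all nonzero. By such steps we can move each mark to its position in $\sigma_F$. Hence $f_\sigma=0$. ∎

*Proof of Theorem 3.1.* Lemma B.1 gives $\sum_S\dim\mathcal X_S\le\sum_S\dim\mathcal Y_S=\chi(G)$. For pseudoforests $F,F'$ covering $S$, (A.1) gives $(x^{F'})_{\sigma_F}\ne0$ exactly when $F\subseteq F'$. So the $x^F$ are independent and $\sum_S\dim\mathcal X_S\ge\pi(G)$. Now apply (A.2). ∎

### B.2 Proof of Proposition 2.1

**Lemma B.2.** *On the nodes $-2,\dots,2$, let $t_{uv}=\tau_{|u-v|}$ with $\tau_1,\dots,\tau_4$ distinct. Then (2.2) has only the zero solution.*

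*Proof.* By reflection, it suffices to consider even and odd solutions.

For an even solution, the dyads $\{1,2\}$ and $\{-1,2\}$ give $b_1+b_2=c_1+c_2=0$. The dyads $\{-1,1\}$ and $\{-2,2\}$ give $c_1=\tau_2b_1$ and $c_2=\tau_4b_2$, so these four unknowns vanish. Then $\tau_1b_0=c_0=\tau_2b_0$, so $b_0=c_0=0$.

For an odd solution, the dyads at $0$ give $c_1=\tau_1b_1$ and $c_2=\tau_2b_2$. The dyad $\{1,2\}$ then gives $b_2=0$, and $\{-1,2\}$ gives $b_1=0$. ∎

*Proof of Proposition 2.1.* Fix five nodes and an ordering of them in each coordinate. On the resulting convex region the weights are analytic, and they are continuous on its closure. Let all coordinates other than $r$ be tied. Then $t_{uv}$ is a function of $|X_{ur}-X_{vr}|$ that is injective near zero.

Small values with distinct pairwise distances give separated weights. Small equally spaced values make the determinant of (2.2) nonzero, by Lemma B.2. So neither that determinant nor any difference $t_{uv}-t_{uw}$ vanishes identically on the region. The zero set of a nonzero analytic function has measure zero, and there are finitely many regions. ∎

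## C The Complete Network

Throughout this appendix $G$ is complete and the weights are separated. A *generator* is either a link monomial $x^H$ or a *triangle generator* $\lambda_Tx^H$, where $T$ is a directed triangle that shares no dyad with $H$. Its *degree vector* $\mathbf j$ is the degree vector of $H$, plus one at each node of $T$. Its *order* $|\mathbf j|=\sum_uj_u$ is even for link monomials and odd for triangle generators.

Put $\omega_u=1/\alpha_u$. For a vector $y$ indexed by dyads, put $s_u(y)=\sum_vt_{uv}y_{uv}$. The Taylor series in $\omega$ of a generator is $\omega^{\mathbf j}(1+O(\omega))$. For link monomials,
$$x^H=\omega^{\mathbf j}\Big(1+\sum_us_u(H)\,\omega_u+O(\|\omega\|^2)\Big).\tag{C.1}$$

We write $\mathbf j'>\mathbf j$ if $\mathbf j'\ge\mathbf j$ coordinatewise and $\mathbf j'\ne\mathbf j$. For generators with the same degree vector $\mathbf j$, we write $f\sim f'$ if $f-f'$ is a combination of generators with degree vectors $>\mathbf j$. Any identity below may be multiplied by a link monomial in dyads that it does not use.

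### C.1 Reduction to Triangles

**Lemma C.1.** *The generators covering $S$ span $\mathcal Y_S$.*

*Proof.* Let $P$ be a directed path from $i$ to $j$, or a directed cycle through $i=j$. Let $\ell_i$ and $\ell_j$ be monic affine functions of $\alpha_i$ and $\alpha_j$. Apply the identities $p_{uv}\alpha_u=1+t_{uv}p_{uv}$ and $p_{uv}=x_{uv}(\alpha_v-t_{vu})$ along $P$. This gives
$$\lambda_P=\mathsf a+\mathsf b\ell_j,\qquad\lambda_P\ell_i=\mathsf c+\mathsf d\ell_j,\tag{C.2}$$
where $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ are combinations of link monomials in the dyads of $P$. Every monomial in $\mathsf d$ contains the last dyad of $P$.

By Lemma B.1, it suffices to treat a link monomial times a product of node-disjoint directed cycles. We use induction on the total length of the cycles. For distinct nodes $i,j$, take $\ell_i=1/p_{ij}$ and $\ell_j=1/p_{ji}$.

Suppose there are two cycles, $C\ni i$ and $C'\ni j$. Applying (C.2) to $C$ at $i$ and to $C'$ at $j$ gives
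$$(\lambda_C-\mathsf a)(\lambda_{C'}-\mathsf a')\,x_{ij}=\mathsf b\mathsf b',\qquad(\lambda_C-\mathsf d)(\lambda_{C'}-\mathsf d')=\mathsf c\mathsf c'x_{ij}.$$
These identities remove a cycle, whether or not $x_{ij}$ is a factor of the link monomial.

Suppose instead that a single cycle $C$ has length at least four. Split it at a chord $ij$ into paths $P$ from $i$ to $j$ and $P'$ from $j$ to $i$. Then $\Lambda=\lambda_Pp_{ji}$ and $\Lambda'=\lambda_{P'}p_{ij}$ come from shorter cycles, and $\Lambda\Lambda'=\lambda_Cx_{ij}$. By (C.2), $\Lambda-\mathsf b=\mathsf ap_{ji}$ and $\Lambda-\mathsf cx_{ij}=\mathsf dp_{ij}$, and likewise for $\Lambda'$. Multiplying these in pairs gives
$$\lambda_Cx_{ij}=\mathsf a\mathsf a'x_{ij}+\mathsf b\Lambda'+\mathsf b'\Lambda-\mathsf b\mathsf b',\qquad
\lambda_C=\mathsf d\mathsf d'+\mathsf c\Lambda'+\mathsf c'\Lambda-\mathsf c\mathsf c'x_{ij}.\tag{C.3}$$
These shorten the cycle. Generators covering other node sets cancel, because the sum of the $\mathcal Y_S$ is direct. ∎

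### C.2 Local Identities

For a triangle $T=uvw$ with base node $u$, define
$$\delta^u_{vw}=(t_{vu}-t_{vw})(t_{wu}-t_{wv}),\qquad A_2=x_{uv}x_{uw}(1-\delta^u_{vw}x_{vw}),$$
$$A_1=(t_{uv}+t_{uw})A_2+(t_{vu}-t_{vw})x_{uv}x_{vw}+(t_{wu}-t_{wv})x_{uw}x_{vw}.$$
Let $O_T$ denote any combination of monomials $x^H$ with $H\subseteq T$ and $|H|\ge2$. Clearing denominators verifies
$$(\alpha_u-t_{uv})A_2=p_{vu}p_{uw}p_{wv}+(t_{wu}-t_{wv})x_{uw}x_{vw},$$
$$p_{vu}p_{wu}=x_{vw}\big[1+(t_{vu}-t_{vw})p_{vu}\big]\big[1+(t_{wu}-t_{wv})p_{wu}\big].$$
The first identity also holds with $v$ and $w$ exchanged. In the second, substitute $p_{vu}=x_{uv}(\alpha_u-t_{uv})$ and $p_{wu}=x_{uw}(\alpha_u-t_{uw})$. For either direction of $T$, we obtain
$$\alpha_uA_2=\lambda_T+O_T,\qquad A_2\alpha_u^2=A_1\alpha_u+A_0,\qquad A_0=x_{vw}+O_T.\tag{C.4}$$
The two directions of $T$ differ by $O_T$, so we no longer distinguish them.

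**Lemma C.2.** *(a) For distinct nodes $u,v,w,z$, the difference*
$$\lambda_{uvw}\,x_{uz}(1-\delta^u_{vz}x_{vz})-\lambda_{uvz}\,x_{uw}(1-\delta^u_{vw}x_{vw})$$
*is a combination of link monomials in the dyads of the two triangles that cover all four nodes. Moreover, $\lambda_{uvw}x_{uz}\sim\lambda_{uvz}x_{uw}$.*

*(b) Let $T=uvw$ and $T'=uv'w'$ share only $u$. Then $\lambda_Tx_{uv'}x_{uw'}\sim\lambda_{T'}x_{uv}x_{uw}$ and $\lambda_Tx_{v'w'}\sim\lambda_{T'}x_{vw}$. Also, $\lambda_{T'}A_1-\lambda_TA_1'$ is a combination of link monomials in $T\cup T'$ that cover all five nodes.*

*(c) Let $M,M'$ be perfect matchings of a four-node set $K$, and let a bar denote the complement among the dyads of $K$. Put $U_z=\lambda_{K\setminus z}\prod_{u\in K\setminus z}x_{zu}$. Then $x^M\sim x^{M'}$, and*
$$x^{\overline M}-x^{\overline{M'}}+\sum_{z\in K}s_z(M-M')\,U_z$$
*is a combination of link monomials with at least five dyads of $K$. In particular, $x^{\overline M}\sim x^{\overline{M'}}$.*

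*Proof.* (a) By (C.4), $p_{vu}x_{uw}(1-\delta^u_{vw}x_{vw})=\lambda_{uvw}+O_{uvw}$. Multiply by $x_{uz}(1-\delta^u_{vz}x_{vz})$. The left side is now symmetric in $w$ and $z$, which gives both claims.

(b) By (C.4),
$$A_2'(\alpha_uA_2)=A_2(\alpha_uA_2'),\qquad A_0'(\alpha_uA_2-A_1)=A_0(\alpha_uA_2'-A_1'),$$
$$\alpha_u(A_2'A_1-A_2A_1')=A_2A_0'-A_2'A_0.$$
Substituting $\alpha_uA_2=\lambda_T+O_T$ and $\alpha_uA_2'=\lambda_{T'}+O_{T'}$ gives the three claims in turn.

(c) Orient $M\cup M'$ as a cycle $C:i\to k\to j\to l\to i$, and apply the second identity in (C.3) with chord $ij$. Every monomial of $\mathsf d\mathsf d'$ contains $kj$ and $li$. Every monomial of $\mathsf c\mathsf c'x_{ij}$ contains $ij$ but not $kl$. So the only generator with degree vector $(1,1,1,1)$ that can appear is $x_{kj}x_{li}$. Its coefficient is one, by comparison of leading Taylor terms. The chord $kl$ gives the same statement for $x_{ik}x_{jl}$. Hence $x^M\sim x^{M'}$.

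For the second claim, divide by the product of all six $x_e$. The expression becomes
$$\prod_{u}(\alpha_u-t_{uM(u)})-\prod_u(\alpha_u-t_{uM'(u)})+\sum_zs_z(M-M')\,q_z,$$
where $q_z=(\alpha_u-t_{uw})(\alpha_v-t_{vu})(\alpha_w-t_{wv})$ and $\{u,v,w\}=K\setminus z$. The quartic and cubic terms cancel. Subtracting a combination of the polynomials $1/x_e$ therefore leaves an affine function.

Each product above, each $q_z$ and each $1/x_e$ is constant on every line $\{\alpha_v=t_{vu}\text{ for all }v\ne u\}$. The affine function is thus constant in every coordinate. Multiplying back gives the claim. ∎

Part (a) defines a *move* on triangle generators. An outside node that is adjacent in $H$ to exactly one of two triangle nodes may replace the third triangle node.

**Lemma C.3.** *On four or five nodes, any two triangle generators that cover all the nodes and have the same degree vector satisfy $f\sim f'$.*

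*Proof.* On four nodes the degree patterns are $2111$, $2221$ and $3222$. For each degree vector of the first two kinds there are three generators, joined by moves. For each of the third kind there is one.

On five nodes, first fix $T$ and $\mathbf j$, and let $l,m$ be the outside nodes. These data determine whether $lm\in H$. They also determine the number of $H$-neighbors of each triangle node, and the number of neighbors of $l$ in $T$. Two such generators therefore differ by exchanges of $\{ul,vm\}$ for $\{um,vl\}$ with $u,v\in T$. Each exchange is achieved by three moves that keep $u$ and $v$, in which the third triangle node becomes $l$, then $m$, then the original node.

It remains to change $T$. We label a generator by its degrees on $T$, followed by its degrees outside $T$. The possible labels are those listed below, together with the complements described after the table.

| Degree pattern | Labels and single moves |
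|---|---|
| $31111$ | $311/11^*$ |
| $22111$ | $211/21\to221/11^*$ |
| $22221$ | $221/22\to222/21^*$ |
| $32211$ | $221/31\to321/21\to311/22$ (unique $T$) |
| $42221$, $44333$ | $222/41$, $333/44$ (unique $T$) |
| $43222$, $43332$ | $322/42^*$, $332/43^*$ |
| $11111$, $33333$ | $111/11$, $333/33$ |

A star means that a move can exchange any outside node with any triangle node of the same degree. This connects all triangles with that label.

Complementing $H$ among the dyads outside $T$ replaces each $j_u$ by $4-j_u$ and preserves moves. The first four rows therefore also settle the patterns $33331$, $33322$, $32222$ and $33221$.

In the last row, Lemma C.2(b) replaces $T$ by any triangle that meets it in exactly one node. Such replacements connect all ten triangles. ∎

### C.3 Four and Five Nodes

For a five-node set $S$, let $\mathcal Z$ be the five-dimensional space of dyad vectors $y$ with $\sum_vy_{uv}=0$ for all $u$. By transposition, (2.2) has only the zero solution if and only if $s=(s_u)_{u\in S}:\mathcal Z\to\mathbb R^5$ is bijective.

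Let $\mathcal Z_z\subset\mathcal Z$ consist of the vectors that vanish on all dyads at $z$. It is two-dimensional and is spanned by differences of perfect matchings of $S\setminus z$. Any three of these subspaces span $\mathcal Z$. Indeed, $\mathcal Z_1\cap\mathcal Z_2=0$, so $\mathcal Z_1+\mathcal Z_2=\{y\in\mathcal Z:y_{12}=0\}$, and $\mathcal Z_3$ contains a vector with $y_{12}\ne0$.

Let $|S|\in\{4,5\}$, and let $\phi$ be a linear functional on $\mathcal Y_S$ that vanishes on $\mathcal X_S$. Call $\mathbf j$ *null* if $\phi$ vanishes on every generator with degree vector $\mathbf j$. If all $\mathbf j'>\mathbf j$ are null, Lemma C.3 shows that $\phi$ has a common value $\phi(\mathbf j)$ on these generators. We set $\phi(\mathbf j)=0$ if there are none.

Suppose $x^H\sim x^{H'}$ with degree vector $\mathbf m$, and suppose all $\mathbf j>\mathbf m$ with $|\mathbf j|\ge|\mathbf m|+3$ are null. Expand $x^H-x^{H'}$ in generators with degree vectors $>\mathbf m$. By (C.1), the coefficients of those with degree vector $\mathbf m+\mathbf e_u$ sum to $s_u(H-H')$. Applying $\phi$ gives
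$$\sum_us_u(H-H')\,\phi(\mathbf m+\mathbf e_u)=0.\tag{C.5}$$

**Lemma C.4.** *Let $N\ge5$ and let the weights be regular.*

*(a) If $|S|=4$, the 41 link monomials covering $S$ are linearly independent.*

*(b) If $|S|=5$, every triangle generator covering $S$ lies in $\mathcal X_S$, except for those with degree pattern $11111$. Any two of the latter differ by an element of $\mathcal X_S$.*

*Proof of (a).* Lemma B.1 gives $\dim\mathcal Y_S=3+16+2\cdot15=49$, from matchings, trees and graphs with one cycle. By regularity, $s$ has rank two on the differences of perfect matchings of $S$.

By Lemma C.2(c) and (C.5), the four values of $\phi$ on the pattern $3222$ therefore satisfy two independent equations. If these values vanish, $\phi$ has four values on the pattern $2221$. If those vanish too, its four values on $2111$ satisfy two independent equations. Hence $\dim\mathcal Y_S/\mathcal X_S\le2+4+2=8$, and $\dim\mathcal X_S\ge41$.

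*Proof of (b).* By Lemma C.3, it suffices to show that every pattern other than $11111$ is null for every $\phi$. We work downward in four steps.

*Step 1: the pattern $44333$.* Let $b_{zu}=b_{uz}$ be the value of $\phi$ when $z$ and $u$ have degree four, and set $b_{zz}=0$. Apply Lemma C.2(c) on $S\setminus z$, with all four dyads at $z$ present. It shows that $y\mapsto\sum_ub_{zu}s_u(y)$ vanishes on $\mathcal Z_z$. On $\mathcal Z$, this functional therefore equals $\sum_vr_{zv}y_{zv}$ for some numbers $r_{zv}$. Since $b$ is symmetric, so is the bilinear form
$$\sum_zs_z(y)\sum_vr_{zv}y'_{zv},\qquad y,y'\in\mathcal Z.$$

Fix $z\ne v$, and let $i,j,k$ be the other nodes. A vector $\zeta$ on $\{i,j,k\}$ with zero sum defines $y\in\mathcal Z$ by $y_{zu}=\zeta_u$ and $y_{vu}=-\zeta_u$, with all other entries zero. For two such vectors, the summands indexed by $i,j,k$ are symmetric by themselves. Taking $\zeta=\mathbf e_j-\mathbf e_i$ and $\zeta'=\mathbf e_k-\mathbf e_i$ gives $\Delta_z+\Delta_v=0$, where
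$$\Delta_z=\det\big[(1,t_{zu},r_{zu})\big]_{u=i,j,k}.$$
Hence $y^*_{zv}=\operatorname{sgn}(z,v,i,j,k)\,\Delta_z$ is symmetric in $z$ and $v$.

For fixed $z$, the numbers $y^*_{zv}$ are the signed maximal minors of the $4\times3$ matrix with rows $(1,t_{zu},r_{zu})$. They are therefore orthogonal to its first two columns. This says that $y^*\in\mathcal Z$ and $s(y^*)=0$, so $y^*=0$ by regularity.

The third column is then a combination of the first two, which are independent by separation. Thus $\sum_ub_{zu}s_u$ is a multiple of $s_z$ on $\mathcal Z$. The $s_u$ are linearly independent on $\mathcal Z$, so $b_{zu}=0$ for $u\ne z$.

*Step 2: the patterns $43332$, $33333$, $43222$ and $33322$.* Take $\mathbf m$ with pattern $33332$, and then with pattern $33222$. For at least three nodes $z$, some graph with degree vector $\mathbf m$ induces a four-cycle on $S\setminus z$. In the first case any node of degree three will do, and in the second any node of degree two.

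By Lemma C.2(c) and (C.5), $\sum_us_u(y)\phi(\mathbf m+\mathbf e_u)=0$ on three of the spaces $\mathcal Z_z$, and hence on $\mathcal Z$. Regularity makes every $\mathbf m+\mathbf e_u$ null.

*Step 3: the patterns $33331$, $33221$, $42221$ and $32222$.* Fix a node $0$ and put $K=S\setminus0$. Let $\Theta$ be the value of $\phi$ when $0$ has degree one and the other nodes have degree three. For $u,z\in K$, put
$$\Phi_{uz}=\phi(x_{0u}U_z),\qquad\Phi_{0z}=\phi\big((2,2,2,2,2)+\mathbf e_z\big).$$
The second quantity is well defined by Steps 1 and 2. Those steps also let us discard every generator of order at least 13 whose degrees are all at least two.

For distinct dyads $e$ and $ij$ of $K$, consider the value of $\phi$ on $\lambda_{0ij}$ times the four remaining dyads of $K$. Apply Lemma C.2(a) with $(u,v,w,z)=(i,0,j,k)$. It shows that this value is unchanged when $ij$ is replaced by $ik\ne e$. So the value depends only on $e$, and we call it $\theta_e$.

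Now let $K=\{u,v,w,z\}$. Apply Lemma C.2(a) to $(u,v,w,0)$ and multiply by $x_{zu}x_{zv}x_{zw}$. This gives
$$\Phi_{uz}=\theta_{vw}-\delta^u_{vw}\Theta.\tag{C.6}$$

Let $\mathbf t_u=(t_{uM(u)})_M\in\mathbb R^3$, indexed by the perfect matchings of $K$. Fix $z$, label the other nodes of $K$ by $1,2,3$, and order the matchings by the partner of $z$. For each cyclic order $(u,v,w)$ of $(1,2,3)$, (C.6) and the definition of $\delta$ give
$$\Phi_{uz}-\Phi_{zu}=(\delta^z_{vw}-\delta^u_{vw})\,\Theta=\det(\mathbf 1,\mathbf t_v,\mathbf t_w)\,\Theta.\tag{C.7}$$
By Cramer's rule, the cyclic sum of $\det(\mathbf 1,\mathbf t_v,\mathbf t_w)\,\mathbf t_u$ is a multiple of $\mathbf 1$. Lemma C.2(c), multiplied by $x_{0z}$, gives $\sum_{u\in K}s_u(y)\Phi_{zu}=0$ for $y\in\mathcal Z_0$. Combining these facts with (C.7), we get
$$\sum_{r\in S}s_r(y)\,\Phi_{rz}=0\tag{C.8}$$
for all $y\in\mathcal Z_0$.

Next, apply the last claim of Lemma C.2(b) to $T=uvw$ and $T'=u0z$, and multiply by $x_{zv}x_{zw}$. We have the identity
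$$(t_{vu}-t_{vw})\delta^v_{uw}+(t_{wu}-t_{wv})\delta^w_{uv}=0.$$
Together with (C.6), it gives
$$\phi(\lambda_{T'}A_1x_{zv}x_{zw})=(t_{uv}+t_{uw})\Phi_{uz}+(t_{vu}-t_{vw})\Phi_{vz}+(t_{wu}-t_{wv})\Phi_{wz}.$$
Directly from the definitions,
$$\phi(\lambda_TA_1'x_{zv}x_{zw})=(t_{u0}+t_{uz})\Phi_{uz}+(t_{0u}-t_{0z})\Phi_{0z}+(t_{zu}-t_{z0})\Phi_{zz}.$$
Equality of these two expressions is exactly (C.8) for
$$y=\{uv,uw,0z\}-\{u0,uz,vw\}.$$

The three choices of $u$ give vectors that are independent modulo $\mathcal Z_0$, as their entries at $0$ show. So (C.8) holds on all of $\mathcal Z$, and regularity gives $\Phi_{rz}=0$ for all $r\in S$ and $z\in K$.

Since $s$ is injective on $\mathcal Z_0$, some determinant in (C.7) is nonzero. Hence $\Theta=0$. As node $0$ was arbitrary, the pattern $33331$ is null. The vanishing of $\Phi_{uz}$, $\Phi_{zz}$ and $\Phi_{0z}$ then shows that $33221$, $42221$ and $32222$ are null.

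*Step 4: the patterns $32211$, $22221$, $31111$ and $22111$.* Repeat Step 2 with $\mathbf m$ of pattern $22211$ and then $21111$, using perfect matchings of $S\setminus z$ in place of four-cycles. In the first case $z$ may be any node of degree two, and in the second any node of degree one. ∎

### C.4 Six or More Nodes

Let $\mathcal X_S^+$ be the span of the $x^H$ such that $H$ covers $S$ and is not a perfect matching. Let $\mathbf 1$ be the vector of ones on $S$.

**Lemma C.5.** *Let the weights be regular and $n=|S|\ge6$.*

*(a) If $n$ is odd, $\mathcal X_S$ has codimension one in $\mathcal Y_S$.*

*(b) If $n$ is even, $\mathcal X_S^+$ consists of the elements of $\mathcal Y_S$ whose Taylor coefficients at $\omega^{\mathbf 1}$ and at all $\omega^{\mathbf 1+\mathbf e_u}$ vanish. The vectors $(1,s(M))$, over perfect matchings $M$ of $S$, span $\mathbb R^{n+1}$. Consequently $\mathcal X_S=\mathcal Y_S$.*

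*Proof.* We work modulo $\mathcal X_S^+$. Every graph covering five nodes has a node of degree at least two. Lemma C.4(b) therefore gives two rules for a generator $\lambda_Tx^H$ and a five-node set containing $T$.

1. If $T\cup H$ is connected on those five nodes, the generator is zero.
2. If the part of the generator inside those five nodes has pattern $11111$, it may be replaced by any other part with that pattern.

We first show that every triangle generator of order at least $n+2$ is zero. Let $C$ be the component of $T\cup H$ that contains $T=uvw$. If $C$ has at least five nodes, rule 1 applies. Otherwise take a dyad $ab$ in another component $C'$, and use rule 2 to replace $\lambda_{uvw}x_{ab}$ by $\lambda_{uab}x_{vw}$.

Suppose $C$ has a fourth node $l$, and choose $u$ adjacent to $l$. The new triangle's component contains $u$, $l$ and $C'$. It also contains $v$ and $w$ if $l$ has a second neighbor. Since the order exceeds $n+1$, either $l$ has a second neighbor or $C'$ can be chosen with at least three nodes. In both cases rule 1 now applies. If $C=T$, then $C'$ can be chosen with at least three nodes, and the replacement leads to one of the previous cases.

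Let $n$ be odd. The remaining triangle generators consist of a triangle and a perfect matching of the other nodes. By at most two uses of rule 2, we can make any prescribed dyad part of the matching. Deleting that dyad and using induction shows that all these generators are congruent. The Taylor coefficient at $\omega^{\mathbf 1}$ is one on each of them and zero on $\mathcal X_S$. This proves (a).

Let $n$ be even. The remaining triangle generators have degree vectors $\mathbf 1+\mathbf e_u$. Each contains a factor $x_{ul}$ with $l$ of degree one. Those containing a given $x_{ul}$ are congruent, by the odd case on $S\setminus l$. For $l\ne l'$, some generator contains both $x_{ul}$ and $x_{ul'}$, because $n\ge6$. So there is only one class for each $u$.

Any two perfect matchings are connected by switches on four nodes. By Lemma C.2(c), they are congruent modulo the $n$ classes just found. Thus $\dim\mathcal Y_S/\mathcal X_S^+\le n+1$. The $n+1$ Taylor coefficients in the statement vanish on $\mathcal X_S^+$ and are linearly independent on $\mathcal Y_S$. This proves the first claim of (b).

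Finally, differences of perfect matchings span $\mathcal Z$ on each five-node subset. By regularity, their images under $s$ span $\mathbb R^n$. In view of (C.1), this proves the other two claims. ∎

### C.5 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Put $q_S=\dim\mathcal Y_S-\dim\mathcal X_S$. By (A.2) and Lemma B.1,
$$\dim\mathcal M(K_N)=2^{\binom N2}-H_N(N/2)+\sum_Sq_S.$$
For any separated weights, $q_S\ge49-41=8$ when $|S|=4$. When $|S|\ge3$ is odd, the Taylor coefficient at $\omega^{\mathbf 1}$ shows that $q_S\ge1$. There are $2^{N-1}-N$ such odd sets, which gives the inequality.

For $|S|\le2$ we have $q_S=0$. For $|S|=3$, the four link monomials are independent and $\dim\mathcal Y_S=5$, so $q_S=1$. With regular weights, Lemmas C.4 and C.5 give $q_S=8$ for $|S|=4$, $q_S=1$ for odd $|S|\ge5$, and $q_S=0$ for even $|S|\ge6$. So equality holds.

Conversely, suppose (2.2) has a nonzero solution on a five-node set $S$. Then some $b\ne0$ is orthogonal to $s(\mathcal Z)$. Hence $\sum_vb_vs_v(H)$ takes a single value $k_u$ on the graphs with degree vector $\mathbf 1+\mathbf e_u$. Write $[\mathbf j]$ for the Taylor coefficient at $\omega^{\mathbf j}$, and consider
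$$\sum_{u\le v}b_ub_v\,[\mathbf 1+\mathbf e_u+\mathbf e_v]-\sum_ub_uk_u\,[\mathbf 1+\mathbf e_u].$$
By (C.1), this functional vanishes on $\mathcal X_S$. On a triangle generator with degree vector $\mathbf 1+2\mathbf e_u$, it equals $b_u^2$ while $[\mathbf 1]$ equals zero. So $q_S\ge2$, and the inequality is strict. ∎

*Proof of Theorem 3.3.* The identity (2.1) splits according to the node set covered by $H$. Part (a) therefore asks when $\sum_Mc_Mx^M\in\mathcal X_S^+$. By Lemma C.5(b) and (C.1), this happens exactly when (3.1) holds. The same lemma gives the independence of the equations.

For part (b), a matching on at most five nodes covers a set $S$ of at most four. The link monomials covering such a set are independent, by Lemma C.4(a) or trivially. So $c_M=0$.

Now let $G$ be bipartite, and let $M$ cover $S=S_1\cup S_2$, where $S_1$ and $S_2$ lie on opposite sides. In the $S$-component of (2.1), take the partial-fraction coefficient of $\prod_{u\in S_1}p_{uM(u)}$. Then take the Taylor coefficient of $\prod_{v\in S_2}\omega_v$. A monomial $x^H$ contributes only if $H\supseteq M$ and every node of $S_2$ has degree one. This forces $H=M$, so $c_M=0$. ∎

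## D Asymptotic Theory

### D.1 Proof of Proposition 4.1

Fix $\gamma\in\mathbb R^d\setminus\{0\}$. Choose a small vector $\nu$ with positive coordinates such that $\gamma^\top\nu\ne0$ and $\beta_0^\top\nu\ne0$. Place six nodes at $X_u=x+u\nu$, $u=1,\dots,6$, inside the ball. Then $t_{uv}=\tau_{|u-v|}$ with $\tau_k=-\exp(k\beta_0^\top\nu)$.

By Lemma B.2, (2.2) has only the zero solution on $\{1,\dots,5\}$ and on $\{2,\dots,6\}$. In particular, $\mathbf R$ has full column rank, so $\Pi$ is continuous at this configuration.

Suppose $\Pi\mathbf Q\gamma=0$. Then, for some $b\in\mathbb R^6$, the array
$$m_{uv}=2|u-v|\,\gamma^\top\nu-(b_u+b_v)\tau_{|u-v|}$$
has the same sum over every perfect matching. On each five-node set it is therefore orthogonal to $\mathcal Z$, and so has the form $c_u+c_v$. The resulting systems on $\{1,\dots,5\}$ and $\{2,\dots,6\}$ are translates of each other and have unique solutions. Hence $b$ is constant, and $m_{uv}=m_{|u-v|}$.

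The three matchings of four consecutive nodes give $2m_1=2m_2=m_1+m_3$. Since $\tau_1-2\tau_2+\tau_3\ne0$, this forces $b=0$ and then $\gamma^\top\nu=0$, a contradiction.

Thus $\Pi\mathbf Q\gamma\ne0$ on an event of positive probability, and the weights are almost surely regular by Proposition 2.1. So $J$ is positive definite when $g$ is replaced by one. By monotone convergence, it remains so when $g$ is replaced by the indicator of a large enough compact set of regular weights. A cutoff that is positive on this set dominates a positive multiple of the indicator. ∎

### D.2 Proof of Theorem 4.1

Write $\rho=\rho_N$. After clearing denominators, (2.1) is a linear system whose entries are polynomials in the weights. By Lemma C.5(b), its columns for non-matchings have constant rank at regular weights, and so does $\mathbf R$. The minimum-norm solution and $\Pi$ are therefore smooth there. Because of the cutoff, the $c_H(\beta)$ and their first two derivatives are uniformly bounded on compact sets of $\beta$. At $\beta_0$ we also have, uniformly,
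$$x_{uv}=\rho\,e^{\eta_u+\eta_v}\big(1+O(\rho^{1/2})\big).\tag{D.1}$$

*Step 1: uniform convergence.* Kernels on disjoint six-node sets are independent. If two sets share $v\ge1$ nodes, a product of monomials from their kernels covers $12-v$ nodes, and so contains at least $6-v/2$ distinct dyads. There are $O(N^{12-v})$ such pairs. Each entry of $\rho^{-3}h_N(\beta)$ and of its Jacobian therefore has variance
$$O\Big(\sum_{v=1}^6(N^2\rho)^{-v/2}\Big)=o(1).$$
Every monomial has at least three dyads, so the first and second derivatives of $\rho^{-3}h_N$ are $O_p(1)$ uniformly on compact sets. Only perfect matchings contribute to the limit of the mean. Hence $\rho^{-3}h_N$ and its Jacobian converge in probability, uniformly on compact sets, to
$$h_0(\beta)=\mathbb E\Big[e^{\eta_1+\dots+\eta_6}\sum_Mc_M(\beta)\,e^{\mathbf Q_M(\beta_0-\beta)}\Big]$$
and its Jacobian. Since $\sum_Mc_M(\beta)\equiv0$, we have $h_0(\beta_0)=0$ and $\partial h_0(\beta_0)/\partial\beta^\top=-J$.

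*Step 2: the sample moment at $\beta_0$.* Condition on $(\mathbf X,\boldsymbol\Gamma)$. As in Chen and Wu (2026), expand $h_N(\beta_0)$ in products of the independent centered variables $\xi_e=\widetilde L_e-x_e$. The constant term is zero by (2.1).

Consider a set $B$ of dyads covering $v$ nodes. It lies in $O(N^{6-v})$ six-node sets, and any monomial containing it has at least $(6-v)/2$ further dyads. The coefficient of $\prod_{e\in B}\xi_e$ is thus $O(N^{-v}\rho^{(6-v)/2})$. The product itself has variance $O(\rho^{v/2})$, and there are $O(N^v)$ such sets $B$. By orthogonality, their total variance is $O(\rho^6n_N^{-v/2})$. After scaling by $n_N^{1/2}\rho^{-3}$, the terms with $v\ge3$ are therefore negligible.

For $v=2$, use (D.1) and $\binom{N-2}4/\binom N6=15/\binom N2$ to obtain
$$n_N^{1/2}\rho^{-3}h_N(\beta_0)=15\,n_N^{-1/2}\sum_e(\kappa_e+r_e)\,\xi_e+o_p(1).$$
Here $r_e$ depends only on $(\mathbf X,\boldsymbol\Gamma)$. It is the error of a bounded $U$-statistic in the four other nodes, plus a term of order $\rho^{1/2}$. So $\mathbb E\|r_e\|^2=O(N^{-1}+\rho)$, and its contribution is $o_p(1)$.

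The remaining summands are conditionally independent and uniformly $O(n_N^{-1/2})$. By (D.1) and the law of large numbers for $U$-statistics, their conditional variance converges in probability to $\Sigma$. The Lindeberg theorem, applied conditionally, gives
$$n_N^{1/2}\rho^{-3}h_N(\beta_0)\xrightarrow{D}N(0,\Sigma).$$
By exchangeability, $J=15\,\mathbb E[e^{\eta_1+\eta_2}\kappa_{12}(X_{12}+X_{21})^\top]$. If $\gamma^\top\Sigma\gamma=0$, then $\gamma^\top\kappa_{12}=0$ almost surely, so $\gamma^\top J=0$. Hence $\Sigma$ is positive definite.

*Step 3: the root.* Choose a closed ball around $\beta_0$ on which $\|I+J^{-1}\partial h_0/\partial\beta^\top\|\le1/4$. By Step 1, with probability approaching one, the map
$$\beta\mapsto\beta+J^{-1}\rho^{-3}h_N(\beta)$$
is a contraction of this ball into itself with constant $1/2$. Its unique fixed point is $\widehat\beta$, and
$$\|\widehat\beta-\beta_0\|\le2\|J^{-1}\rho^{-3}h_N(\beta_0)\|=O_p(n_N^{-1/2}).$$
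A mean-value expansion and Step 2 complete the proof. ∎
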